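# The Excess Order of Polynomial Time Identification: Worst Case Bounds for Multivariable State Space Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Subspace algorithms avoid the non-convex search of maximum likelihood identification. When their fit is poor, a common remedy is to raise the order. We determine how far it has to be raised in the worst case, up to a factor $(\log\log n)^2$ and under standard complexity assumptions. The data come from a stable system with at most $n$ states, white Gaussian measurement noise and a persistently exciting input. The numbers of inputs and outputs may grow with $n$, and the input may be exponentially ill-conditioned. Models may contain any noise part whose inverse has no poles outside the unit circle.

Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial time algorithm using $O(n)$ states can guarantee a simulation error, prediction error or likelihood determinant within even an exponential factor of that of the true system. Unless NP has randomized subexponential algorithms, the same holds for $o(n\log n/(\log\log n)^2)$ states. Conversely, a deterministic subspace algorithm attains such a factor with at most $n(1+\ln n)$ states, although its model need not be stable. For the simulation error on arbitrary records, the hardness of $O(n)$ states persists for polynomially conditioned inputs, with factors polynomial in the model dimensions.

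**Key words:** Subspace identification, maximum likelihood, model order, multivariable systems, computational complexity

## 1 Introduction

Maximum likelihood and prediction error methods minimize a criterion with a clear meaning, but their iterations may stop far from the minimum. The N4SID algorithms of Van Overschee & De Moor (1994) use a fixed sequence of matrix decompositions instead. They require neither a parametrization nor the observability indices, and on an industrial example they fitted as well as a prediction error method. Their authors left the connection with maximum likelihood as an open problem.

Much has been learned since. Without inputs, and with the true system in the model set, a subspace method can be asymptotically equivalent to maximum likelihood (Bauer, 2005). Finite sample guarantees are known for random inputs under conditions on the system (Hardt *et al.*, 2018; Oymak & Ozay, 2019; Bakshi *et al.*, 2023). For colored inputs, particular subspace methods can be inconsistent (Jansson & Wahlberg, 1998) or ill-conditioned (Chiuso & Picci, 2004). These results do not say whether *some* efficient algorithm fits roughly as well as maximum likelihood for every persistently exciting input. Nor do they say whether a moderately larger order makes this possible.

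In this paper we answer both questions for systems with many inputs and outputs. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no constant multiple of the order is enough. Under a stronger assumption, the multiple has to be nearly logarithmic in the order. These statements hold for stable systems with white measurement noise, and they allow the fit to be exponentially worse than that of the true system. The inputs that cause this are very ill-conditioned, so we also prove a version for polynomially conditioned inputs. Finally, a subspace algorithm shows that a logarithmic multiple does suffice for an exponential factor.

The lower bounds come from a system whose poles form nested clusters and whose outputs form groups of very different sizes. The true system serves all groups with the same states. A model that does not solve a hard combinatorial problem has to spend new states on each group.

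Section 2 fixes the notation and section 3 states the results. Section 4 describes the system just mentioned, and section 5 turns it into data records. Section 6 gives the algorithm. Section 7 discusses related work and section 8 concludes. The longer proofs are in the appendices.

## 2 Preliminaries

*In this section, we define the models, the criteria and the guarantee that we ask of an algorithm. We also collect the known facts that will be used.*

### 2.1 Models and criteria

A record consists of rational $u_t\in\mathbb R^m$ and $y_t\in\mathbb R^l$ for $0\le t<N$. A model consists of real matrices $A,B,C,D,K$ and an initial state $x_0$. It defines residuals $e_t$ through

$$x_{t+1}=Ax_t+Bu_t+Ke_t,\qquad y_t=Cx_t+Du_t+e_t .$$

The transfer matrices from $y$ and $u$ to $e$ are

$$R_y=I-C(zI-A+KC)^{-1}K,\qquad R_u=-D-C(zI-A+KC)^{-1}(B-KD). \tag{1}$$

The model is **admissible** if $R_y$ has no pole in $|z|>1$. This includes the steady state Kalman predictors of combined deterministic-stochastic systems. It also includes all **output error models**, which have $K=0$ and arbitrary $A$. The two criteria are

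$$J=\sum_t\|e_t\|^2,\qquad V=\det\sum_t e_te_t^T .$$

Up to a constant, $-\frac N2\log V$ is the Gaussian log-likelihood given $x_0$, maximized over the innovation covariance. Note that $V\le J^l$. We write $J_n$ for the infimum of $J$ over output error models of order at most $n$.

The block Hankel matrices with $k+1$ block rows and $N-k$ columns are $U_{0|k}$ and $Y_{0|k}$. The projection of the rows of $Y$ on the orthogonal complement of the row space of $U$ is $Y/U^\perp$. The variable $z$ also denotes the forward shift.

### 2.2 Overhead

A **test record of order $n$** is obtained as follows. An input with $U_{0|4n-1}$ of full row rank is applied to a stable system of order at most $n$, initially at rest. White Gaussian noise of covariance $I$ is added, and the outputs are rounded to multiples of $1/(Nl)$. The true system then has $J\approx Nl$.

A randomized algorithm has **overhead $g$** if it runs in time polynomial in the bit length of the record and satisfies the following for some constant $c$. Given $n$ and a test record of order $n$, it returns, with probability at least $2/3$, a rational admissible model of order at most $g(n)\,n$ with

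$$V\le 2^{(Nml)^c}. \tag{2}$$

The probability is over the noise and the algorithm. The requirement applies to every system and every input.

A bound of this form on the simulation error or the prediction error implies (2), with another constant. Lower bounds on the overhead therefore apply to all three criteria.

### 2.3 Known facts

**Fact 1** (Bhattiprolu *et al.*, 2025, Theorem 1.1 and section 4). Given an integer matrix $M$ and an integer $w$, it is NP-hard under randomized reductions to distinguish these cases:

- *Yes:* $\ker M$ contains a nonzero 0-1 vector with at most $w$ ones.
- *No:* every nonzero real vector in $\ker M$ has at least $2w$ nonzero entries.

Minimum support size is multiplicative under tensor powers (*ibid.*, Fact 2.3). The $j$-th tensor power of the kernel thus has gap $2^j$ in place of 2.

**Fact 2** (Bellare *et al.*, 1993; see Arora *et al.*, 1997). For every constant $\gamma$, given the element-by-set incidence matrix $M$ of a set system and an integer $w$, it is NP-hard to distinguish these cases:

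- *Yes:* some $w$ sets partition the elements.
- *No:* every cover has at least $\gamma w$ sets.

We also use the Mahler measure of a polynomial $p=p_0\prod(z-\lambda_i)$. It is $\mathfrak m(p)=|p_0|\prod\max(1,|\lambda_i|)$, the geometric mean of $|p|$ on the unit circle. In terms of the coefficients,

$$2^{-\deg p}\|p\|_1\le\mathfrak m(p)\le\|p\|_2 .$$

If $|z|\le1$ and all zeros of $p$ are at distance at least $\epsilon\le1$ from $z$, then

$$|p(z)|\ge(\epsilon/2)^{\deg p}\,\mathfrak m(p). \tag{3}$$

## 3 The Main Results

*In this section, we state two lower bounds on the order and an upper bound that nearly matches the first.*

**Theorem 1 (Lower bound).** *Suppose that an algorithm with overhead $g$ exists.*

1. *If $g$ is constant, then $\mathrm{NP}\subseteq\mathrm{BPP}$.*
2. *If $g(n)=O((\log n)^{1-\epsilon})$ for some $\epsilon>0$, then NP has randomized quasi-polynomial time algorithms.*
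3. *If $g(n)=o(\log n/(\log\log n)^2)$, then for every $\delta>0$ every problem in NP is solvable in randomized time $2^{O(\ell^\delta)}$, where $\ell$ is the input length.*

The proof uses input amplitudes with polynomially many digits. For the simulation error on general records, such a range is not needed.

**Theorem 2 (Polynomially conditioned inputs).** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For all constants $g,c$ there is a constant $c'$ with the following property. Consider the records whose length and entries are bounded by $(nml)^{c'}$ and for which $\sigma_{\min}(U_{0|4n-1})\ge1$. No randomized polynomial time algorithm returns on each of them, with probability at least $2/3$, an output error model of order at most $gn$ with*

$$J\le(nml)^c\max(J_n,1).$$

**Theorem 3 (Upper bound).** *There are a deterministic polynomial time algorithm and an absolute constant $c$ with the following property. For every record and every $1\le n<N$, the algorithm returns an output error model, not necessarily stable, of order*

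$$\hat n=\sum_{b=1}^l\Big\lfloor\frac nb\Big\rfloor\le n\big(1+\ln\min(l,n)\big)$$

*and with $J\le2^{(Nl)^c}J_n+1$.*

The factor in Theorem 3 is very large, but it does not depend on the values in the record. The algorithm therefore has overhead $1+\ln n$. Under the assumption excluded in Theorem 1(3), this is optimal up to a factor $O((\log\log n)^2)$.

## 4 A Tree of Modes

*In this section, we construct a family of systems that depends linearly on a vector $\xi$. The order is small when $\xi$ is sparse. We then show that replacing the entries of $\xi$ by frequency dependent matrices cannot imitate sparsity.*

### 4.1 The systems

Fix integers $s\ge2$, $1\le w\le s$ and $L\ge8$. Put

$$\beta=4s^2,\qquad k_d=w\beta^d,\qquad n=2k_L,\qquad l=k_1+\dots+k_L\le n .$$

The outputs are divided into groups of sizes $k_1,\dots,k_L$. A superscript $d$ selects the rows of group $d$, and a superscript $dd'$ selects a block of an $l\times l$ matrix.

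Let $\lambda$ be the reciprocal of a positive integer. With $c_0$ a sufficiently large absolute integer, put

$$\eta=\lambda^2n^{-c_0},\qquad \zeta=(\eta/2n)^{L+4}.$$

Take the complete $\beta$-ary tree of height $L$. Its leaves are the words $a\in\{1,\dots,\beta\}^L$. A node $v$ of height $d$ is a prefix of length $L-d$, and $a\in v$ means that $a$ has this prefix. Define

$$\mu_a=\sum_{j=1}^La_j\zeta^{2j},\qquad \mu_v=\sum_{j=1}^{L-d}v_j\zeta^{2j},\qquad \rho_d=\zeta^{2(L-d)+1},\qquad I_v=\mu_v+[\rho_d,2\rho_d].$$

All these points lie in $[0,\frac12]$. A leaf $a\in v$ has $|\mu_a-\mu_v|\le2\beta\zeta\rho_d$. Every other leaf has $|\mu_a-\mu_v|\ge\rho_d/2\zeta$. Hence, for $d\ge1$ and $z\in I_v$,

$$\Big|\frac{z-\mu_v}{z-\mu_a}-\mathbf 1_{a\in v}\Big|\le8\beta\zeta,\qquad |z-\mu_a|\ge\zeta^{2L}. \tag{4}$$

So a point of $I_v$ essentially sees only the poles below $v$.

Choose $l\times w$ matrices $P_a$ such that, for every node $v$ of height $d\ge1$, the blocks $P_a^d$ with $a\in v$ placed side by side form $I_{k_d}$. For $\tau=1,\dots,s$, draw independent uniform vectors $q_{a\tau}\in[0,1]^l$ and round them down to multiples of $\eta$. Put

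$$C_{a\tau}=\begin{pmatrix}P_a&q_{a\tau}\end{pmatrix},\qquad \Gamma_\tau(z)=\Big(\frac{C_{a\tau}}{z-\mu_a}\Big)_a,\qquad \Theta=\operatorname{diag}(\theta^dI_{k_d})_{d=1}^L .$$

The blocks of $\Gamma_\tau$ stand side by side, and $0<\theta<1$ will be chosen later. For $\xi\in\{0,1\}^s$ let

$$G_\xi(z)=\begin{pmatrix}\xi_\tau I_l&\xi_\tau\Theta\Gamma_\tau(z)\end{pmatrix}_{\tau=1}^s . \tag{5}$$

Each $\tau$ thus has $l$ *direct* inputs and $(w+1)\beta^L\le n$ *dynamic* inputs.

If $\xi$ has at most $w$ ones, the residue at $\mu_a$ has rank at most $2w$. The order of $G_\xi$ is then at most $n$.

### 4.2 The rank obstruction

A tuple $f=(f_1,\dots,f_s)\ne0$ of row vectors is called **spread** if $\|f_\tau\|\ge\lambda\|f\|$ for at least $5Lw$ indices $\tau$.

**Theorem 4 (Rank obstruction).** *With probability at least $1-1/(200s)$ over the $q_{a\tau}$, the following holds for all $\kappa\ge1$ and $\theta\le\zeta/\kappa^2$. Suppose that for every node $v$ of height $d\ge1$ there are a point $z_v\in I_v$ and real matrices $\Xi_\tau,\Psi_\tau$, depending on $v$, such that:*

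1. *$\|\Xi_\tau\|\le\kappa$ and $\|\Psi_\tau-\Xi_\tau\Theta\Gamma_\tau(z_v)\|\le\kappa\theta^{L+1}$ for all $\tau$.*
2. *For every nonzero $\alpha\in\mathbb R^{1\times k_d}$, the tuple $f=(\alpha\Xi_\tau^{dd})_\tau$ is spread and $\|\alpha\|\le\kappa\|f\|$.*

*Then the rows of the matrices $(\Psi_1\ \cdots\ \Psi_s)$, taken over all $v$, span a space of dimension at least $Ln/4$.*

The proof is in Appendix A. We apply the Theorem with $\Xi_\tau$ and $\Psi_\tau$ equal to the real parts of the direct and dynamic blocks of $-R_u$, evaluated at suitable points. By (1), all rows in question are then combinations of the rows of $B-KD$ and $D$, restricted to the dynamic inputs. A model of order $\hat n$ must therefore satisfy $\hat n+l\ge Ln/4$, so that

$$\hat n\ge(L/4-1)\,n. \tag{6}$$

## 5 Hard Records

*In this section, we design experiments whose outcome can be written down without knowing $\xi$. Every model that fits them satisfies the hypotheses of Theorem 4.*

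### 5.1 Noisy data from a stable system

Let $M$ be an instance of Fact 1 with $s$ columns and gap at least $5L$. In the No case, any set of fewer than $5Lw$ columns is independent. Since $M$ is an integer matrix, such a submatrix has smallest singular value at least $(1+\|M\|)^{-s}$.

We can therefore choose $\lambda$, with $\log(1/\lambda)$ polynomial in the size of $M$, so that in the No case

$$f\ne0\ \text{ and }\ \Big\|\sum_\tau M_{e\tau}f_\tau\Big\|\le\lambda\|f\|\ \text{ for all rows } e\quad\Longrightarrow\quad f\text{ is spread.} \tag{7}$$

Indeed, if $f$ were not spread, deleting its components of norm below $\lambda\|f\|$ would contradict the singular value bound.

Fix an index $\tau_0$ and put $\Omega=\theta^{-L-1}\zeta^{-2L}$. A *burst* is a pair $(p_u,p_y)$ of polynomial vectors. It is played at time $t$ by placing the coefficients of $z^i$ at time $t-i$ in the input and in a nominal output $\bar y$. We use four types, in which unspecified entries are zero.

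1. For each $\tau$, each leaf $a$ and each column $c$ of $C_{a\tau}$: the corresponding dynamic input is $\Omega(z-\mu_a)$, the direct inputs of $\tau$ are $-\Omega\Theta c$, and $p_y=0$.
2. For each row $e$ of $M$ and each coordinate vector $c\in\mathbb R^l$: the direct inputs of every $\tau$ are $\Omega M_{e\tau}c$, and $p_y=0$.
3. For each coordinate vector $c$: the direct inputs of $\tau_0$ are $\Omega c$, and $p_y=\Omega c$.
4. For each input: that input is $1/(200ml)$, and $p_y=0$.

Every burst has at least $Ln$ zero samples on both sides. We append a quiet tail consisting of $16l(Ln+1)$ windows of length $Ln+1$. Finally, we add white Gaussian noise of covariance $I$ to $\bar y$ and round as in section 2.2. The dimensions $N,m,l$ do not depend on $\theta$.

**The Yes case.** Let $\xi\in\ker M$ be the sparse 0-1 vector, and suppose $\xi_{\tau_0}=1$. The stable system $G_\xi$ reproduces types 1 to 3 exactly. Each of its impulse responses has norm at most $2\sqrt l$, so type 4 causes a total discrepancy of at most $1/100$. Type 4 also gives $U_{0|4n-1}$ full row rank.

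Two Gaussian distributions with covariance $I$ and means at distance $1/100$ are within $1/200$ in total variation. Our record is therefore that close to a test record of order $n$.

**The No case** is covered by the next Lemma, proved in Appendix B.

**Lemma 1.** *Given $V_0\ge1$, one can choose $\theta$, with $\log(1/\theta)$ polynomial in $n$, $\log V_0$ and the size of $M$, so that the following holds in the No case. With probability at least $1-1/(100s)$, every admissible model with $V\le V_0$ satisfies (6).*

**Proof of Theorem 1.** Start with an instance of Fact 1 of length $\ell$ and take its tensor power $\lceil\log_25L\rceil$. Then

$$L\le\log n=O(L\log L\log\ell).$$

Suppose that $g(n)<L/4-1$, and let $V_0$ be the bound in (2). For each $\tau_0$, construct the record and run the algorithm for its allotted time. Accept if some run returns an admissible model of order at most $g(n)n$ with $V\le V_0$.

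These conditions can be checked in polynomial time, admissibility by exact root counting. The random quantities can be sampled with negligible error. Yes instances are accepted with probability above $0.65$, and No instances with probability below $0.02$. Repetition amplifies this gap. The total time is polynomial in $n$ and $\ell$.

It remains to choose $L$ so that $g(n)<L/4-1$ for large $\ell$.

1. If $g$ is constant, take $L$ constant. Then $n$ is polynomial in $\ell$.
2. In the second case, take $L=\lceil(\log\ell)^{2/\epsilon}\rceil$. Then $g(n)=o(L)$ and $n$ is quasi-polynomial in $\ell$.
3. In the third case, take $L=\lceil\ell^\delta\rceil$. Then $\log n/(\log\log n)^2=O(L/\delta)$, so $g(n)=o(L)$. The time is $2^{O(\ell^\delta\log^2\ell)}$, and $\delta>0$ is arbitrary. $\square$

### 5.2 Polynomially conditioned inputs

**Proof of Theorem 2.** Fix $L\ge8$ with $L/4-1>2g$. Take an instance of Fact 2 with $\gamma=5L$. Add empty sets until the number $s$ of sets is at least the number of elements.

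Substitute $\phi(z)=(z+z^{-1})/2$ for $z$ in (5). In the Yes case, $G_\xi(\phi(z))$ has order at most $2n$. We use $2n$ as the order in the statement of the Theorem, and put $F=(2nml)^c$.

*The record.* We use three kinds of bursts.

- Type 1 above, with $\phi(z)$ in place of $z$.
- Type 2 above, now with $p_y=\Omega c$.
- A unit entry on one direct input, with $p_y=0$, for each direct input.

Let $T=\lceil100Ln\zeta^{-2L}\rceil$. For every node $v$ of positive height, select $2Ln+1$ different $T$-th roots of unity with real part in the middle third of $I_v$. Move each by at most $T^{-3}$ to a rational point $z$ of the unit circle.

For every such $z$ and every burst, form two segments by convolving the burst with $\operatorname{Re}z^t$ and with $\operatorname{Im}z^t$, truncated to $-1\le t\le T$. Play the segments one after another. At the end, apply a unit impulse to each input, with $Ln$ zeros on both sides and zero recorded output. This gives $\sigma_{\min}(U_{0|8n-1})\ge1$. No noise is added.

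*The Yes case.* The first two kinds of bursts are reproduced exactly, since $M\xi=\mathbf 1$. The impulse responses of $G_\xi(\phi(z))$ have entries bounded by 3. Hence $J_{2n}\le S_0T$, where $S_0\ge1$ is polynomial in $n$ and does not depend on $\lambda$, $\theta$ or $T$.

*The No case.* Consider an output error model with transfer matrix $\hat G$, order $\hat n\le Ln$ and $J\le FS_0T$. On a window of length $T$, every scalar free response lies in one subspace $\mathcal M\subset\mathbb C^T$ of dimension at most $\hat n$. This is the kernel of the characteristic polynomial of $A$, applied to the shift.

The sequences $(z^t)_{0\le t<T}$ are orthogonal for different $T$-th roots of unity. The squared norms of their projections on $\mathcal M$ sum to at most $\hat nT$. For each $v$, one of our rational points therefore satisfies

$$\operatorname{dist}\big((z^t),\mathcal M\big)\ge\sqrt T/2 .$$

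In particular, this $z$ is not an eigenvalue of $A$. Combine its two segments as real and imaginary parts. On $0\le t<T$ the residual is $(p_y-\hat G(z)p_u(z))z^t$ plus a free response. Thus, for every burst,

$$\|p_y-\hat G(z)p_u(z)\|\le2\sqrt{FS_0}.$$

Put $z_v=\phi(z)=\operatorname{Re}z$ and $\operatorname{Re}\hat G(z)=(\Xi_\tau\ \Psi_\tau)_\tau$. Take $\kappa=\lceil2n\sqrt{FS_0}\rceil$, then $\lambda=1/(2s^2\kappa)$, and then $\theta=\zeta/\kappa^2$. The vectors $p_u(z)$ are real, so the first and third kinds of bursts give hypothesis 1 of Theorem 4, by (4).

The second kind gives $\|\sum_\tau M_{e\tau}\Xi_\tau-I\|\le\frac12$. For $f=(\alpha\Xi_\tau^{dd})_\tau$, every element therefore belongs to a set $\tau$ with

$$\|f_\tau\|\ge\|\alpha\|/2s\ge\lambda\|f\| .$$

These sets form a cover, so $f$ is spread. Also $\|\alpha\|\le2s\|f\|\le\kappa\|f\|$. Hypothesis 2 holds, and on the event of Theorem 4, (6) gives $\hat n>2gn$.

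An algorithm as in Theorem 2 would thus distinguish the two cases. Since $L$ is constant, the numbers $\kappa,\lambda^{-1},\zeta^{-1},\theta^{-1},\Omega$ and $T$ are polynomial in $n$. This gives the required bounds on the record. $\square$

## 6 A Subspace Algorithm with Logarithmic Overhead

*In this section, we describe the algorithm of Theorem 3. It takes one difference equation from each of $l$ projections with different horizons.*

Put $n_b=\lfloor n/b\rfloor$ and $\hat n=\sum_bn_b$. The volume of a set of rows is the square root of its Gram determinant.

1. For $b=1,\dots,l$, compute $Z_b=Y_{0|n_b}/U_{0|n_b}^\perp$.
2. Select a set $S_b$ of $\min(n,\operatorname{rank}Z_b)$ independent rows of $Z_b$. Exchange one row for another as long as this more than doubles the volume.
3. From each row outside $S_b$, subtract its projection on the rows in $S_b$. Write the result as $rZ_b=rY_{0|n_b}-hU_{0|n_b}$. Read $r$ and $h$ as polynomial rows of degree at most $n_b$. These pairs are the *candidates* for $b$.
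4. For each $z_0\in\{0,\dots,\hat n\}$, go through $b=l,\dots,1$. Choose the candidate $(r_b,h_b)$ for which $r_b(z_0)$ is farthest from the span of the earlier choices. Let $\Delta(z)$ and $H(z)$ have rows $r_b$ and $h_b$. Keep the $z_0$ with the largest $|\det\Delta(z_0)|$.
5. Add $\epsilon\operatorname{diag}(z^{n_b})$ to $\Delta$, with a small $\epsilon$ for which the matrix of leading row coefficients is nonsingular. Realize $\Delta(z)\hat y=H(z)u$ in observer form, and determine $x_0$ by least squares.

The analysis is in Appendix C.

The horizons have a simple interpretation. If the observability indices of a system of order $n$ are sorted in decreasing order, the $b$-th is at most $\lfloor n/b\rfloor$. Each of these bounds is attained by some system. The algorithm thus uses the smallest list of row degrees that dominates all possible lists of indices. For one output it uses exactly $n$ states.

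## 7 Connection with Existing Results

*In this section, we compare our results with earlier work and identify the ideas that we have borrowed.*

### 7.1 Identification algorithms

Theorem 1 applies to N4SID with any horizon and weighting, and to any subsequent prediction error iterations, provided the whole computation takes polynomial time. It does not conflict with asymptotic results in which the system and the input statistics are fixed while the record grows.

The examples of Jansson & Wahlberg (1998) and Chiuso & Picci (2004) concern particular methods, whereas Theorem 1 concerns all efficient ones. Its inputs lie outside the hypotheses of the finite sample results cited in section 1. Spectral filtering (Hazan *et al.*, 2017) and other improper methods are affected only if their result is required to be a state space model of nearly minimal order.

### 7.2 Complexity results and tools

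The closest hardness result that we know concerns scalar $H_\infty$ approximation at a prescribed order (arXiv:2612.46146). Hardness with a relaxed rank has been studied for matrix completion (Hardt *et al.*, 2014). There, individual entries can be left unobserved. In identification all outputs are always observed, and the scaling $\Theta$ and the tree take the place of the missing entries.

Our gaps originate in Facts 1 and 2. Appendix A uses the standard combination of a net with a small ball estimate. Extracting difference equations from Hankel matrices goes back to Guidorzi (1975) and Willems (1986). The volume exchange is the device behind strong rank revealing QR factorizations (Gu & Eisenstat, 1996).

## 8 Conclusions

Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient method for multivariable systems can guarantee a fit comparable to maximum likelihood for all persistently exciting inputs, even with a constant multiple of the order. For the guarantee (2), the multiple $1+\ln n$ suffices. It cannot be lowered to $o(\log n/(\log\log n)^2)$ unless NP has randomized subexponential algorithms.

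We have not closed the gap between these two bounds. Our lower bounds need a growing number of inputs and outputs, and our upper bound does not enforce stability.

## Appendices

## A Proof of the Rank Obstruction

Let $v$ have height $d\ge1$, and let $f$ have components in $\mathbb R^{1\times k_d}$. Define a row vector $\Lambda_vf$, indexed by the dynamic inputs, whose block $(a,\tau)$ is $f_\tau C_{a\tau}^d$ for $a\in v$ and zero otherwise. Then $\|\Lambda_vf\|\le n\|f\|$. Write $k=k_d$ and $k'=k/\beta$.

**Lemma 2.** *With probability at least $1-1/(200s)$, the following holds for all such $v$. For each child $c$ of $v$, let $\mathcal V_c$ be any space of dimension at most $Lk'$ of rows supported on the leaves of $c$. Let $\mathcal T$ be a subspace whose nonzero elements are spread and satisfy*

$$\operatorname{dist}\Big(\Lambda_vf,\ \bigoplus_c\mathcal V_c\Big)\le\eta\|f\| .$$

*Then $\dim\mathcal T<k/4$.*

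**Proof.** We may assume $5Lw\le s$, since otherwise nothing is spread. Put $p=sk'$, so that $k/4=sp$ and $Lk'\le p$. Suppose $\dim\mathcal T\ge sp$.

*Selecting vectors.* We can successively choose unit vectors $f^1,\dots,f^p\in\mathcal T$ with $f_\tau^i\perp f_\tau^j$ for all $\tau$ and all $i\ne j$. Each choice is subject to fewer than $sp$ linear conditions.

Let $F_\tau$ be the $p\times k$ matrix with rows $f_\tau^i$. Its rows are orthogonal. If $p_\tau$ of them have norm at least $\lambda$, then

$$\sum_\tau p_\tau\ge5Lwp. \tag{8}$$

For each child $c$, the matrix $(F_\tau C_{a\tau}^d)_{\tau,\,a\in c}$ is within $\eta\sqrt p$, in Frobenius norm, of a matrix of rank at most $Lk'$. So there is a $p\times Lk'$ matrix $E_c$ with orthonormal columns such that, with $\Pi_c=I-E_cE_c^T$ and $X_c=(F_\tau P_a^d)_{\tau,\,a\in c}$,

$$\|\Pi_cX_c\|_F\le\eta\sqrt p, \tag{9}$$

$$\|\Pi_cF_\tau q_{a\tau}^d\|\le\eta\sqrt p\qquad\text{for all }\tau\text{ and }a\in c. \tag{10}$$

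Each $X_c$ is $p\times p$. By the choice of the $P_a$, the matrices $X_c$ together list all columns of all $F_\tau$.

*Counting.* Call a family $(E_c,F_\tau)$ a *configuration* if it has the normalization and orthogonality just described and satisfies (8) and (9). This notion does not involve the random vectors.

Divide the configurations into cells by rounding the entries of all $E_c$ and $E_c^TX_c$ to multiples of $\eta$. There are $2\beta Lk'p=2Lkp$ such entries, all in $[-1,1]$. Hence there are at most $(3/\eta)^{2Lkp}$ cells. Fix one representative in each nonempty cell.

By (9), $X_c$ is within $\eta\sqrt p$ of $E_c(E_c^TX_c)$. Two configurations in one cell therefore differ by at most $n^{O(1)}\eta$. If some configuration satisfies (10), its representative satisfies

$$\|\Pi_cF_\tau\tilde q_{a\tau}^{\,d}\|\le n^{O(1)}\eta\qquad\text{for all }c,\ \tau\text{ and }a\in c, \tag{11}$$

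where $\tilde q$ denotes the vectors before rounding. The exponents here are absolute and do not depend on $c_0$.

*Probability for one representative.* The matrix $\Pi_cF_\tau$ has at least $r_\tau=\max(p_\tau-Lk',0)$ singular values of size $\lambda$ or more. So (11) confines a fixed $r_\tau$-dimensional orthogonal projection of $\tilde q_{a\tau}^{\,d}$ to a ball of radius $n^{O(1)}\eta/\lambda$.

An $r\times k$ matrix with orthonormal rows has an $r\times r$ minor of modulus at least $k^{-r/2}$, by the Cauchy-Binet formula. Conditioning on the other coordinates shows that the projection of a uniform vector has density at most $k^{r/2}$. The probability for one pair $(a,\tau)$ is therefore at most $(n^{O(1)}\eta/\lambda)^{r_\tau}$.

The pairs are independent, and $v$ has $k/w$ leaves. By (8), the total exponent is at least

$$\frac kw\,(5Lwp-sLk')\ge4Lkp .$$

The failure probability at $v$ is thus at most

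$$\big(n^{O(1)}\eta^2/\lambda^4\big)^{Lkp}=\big(n^{O(1)-2c_0}\big)^{Lkp}.$$

There are at most $n$ nodes and $s\le n$, so a large $c_0$ proves the Lemma. $\square$

**Proof of Theorem 4.** We work on the event of Lemma 2.

*Removing the other output groups.* For a node $v$ of height $d$, restrict $\alpha$ by the conditions $\alpha\Xi_\tau^{dd'}=0$ for all $\tau$ and all $d'<d$. Their number is at most $2sk_d/\beta\le k_d/4$.

By hypothesis 2, the map $\alpha\mapsto f=(\alpha\Xi_\tau^{dd})_\tau$ is injective. The restricted $\alpha$ thus give a space $\mathcal T_v$ of dimension at least $3k_d/4$ whose nonzero elements are spread. On $\mathcal T_v$ define

$$\Lambda'_vf=\theta^{-d}(z_v-\mu_v)\,(\alpha\Psi_\tau^d)_\tau .$$

This vector lies in the span considered in the Theorem. Expand it using hypothesis 1.

- The groups $d'<d$ contribute nothing.
- Group $d$ contributes $\Lambda_vf$, with an error of at most $8\beta n\zeta\|f\|$ by (4).
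- Since $\|(z_v-\mu_v)\Gamma_\tau(z_v)\|\le2n$, the groups $d'>d$ and the remainder contribute at most $\sqrt s(2n+1)\kappa\theta\|\alpha\|$.

With $\|\alpha\|\le\kappa\|f\|$ and $\theta\le\zeta/\kappa^2$, we obtain

$$\|\Lambda'_vf-\Lambda_vf\|\le11n^2\zeta\|f\|. \tag{12}$$

*New directions at every node.* Going up the tree, we choose subspaces $\mathcal T'_v\subset\mathcal T_v$ of dimension $k_d/2$. For a child $c$ of $v$, let $\mathcal V_c$ be the sum of the spaces $\Lambda_u\mathcal T'_u$ over the nodes $u$ of positive height in the subtree of $c$. Each height contributes at most $k'/2$ dimensions, so $\dim\mathcal V_c\le Lk'$.

Consider the map that sends $f\in\mathcal T_v$ to the component of $\Lambda_vf$ orthogonal to $\bigoplus\mathcal V_c$. By Lemma 2, fewer than $k_d/4$ of its singular values are at most $\eta$. We can therefore choose $\mathcal T'_v$ so that the map is bounded below by $\eta$ on it.

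*Independence.* Take $f_u\in\mathcal T'_u$ for all $u$, and let $\Sigma_v$ be the sum of $\Lambda_uf_u$ over the subtree of $v$. Then $\|f_v\|\le\|\Sigma_v\|/\eta$. For a child $c$, the vector $\Sigma_c$ is the restriction of $\Sigma_v-\Lambda_vf_v$ to the leaves of $c$. Hence $\|\Sigma_c\|\le(2n/\eta)\|\Sigma_v\|$. Descending from the root gives

$$\Big\|\sum_v\Lambda_vf_v\Big\|\ge(\eta/2n)^L\max_v\|f_v\| .$$

By (12), replacing $\Lambda_v$ by $\Lambda'_v$ changes the sum by at most $11n^3\zeta\max_v\|f_v\|$. Since $11n^3\zeta<(\eta/2n)^L$, the map $(f_v)\mapsto\sum\Lambda'_vf_v$ is injective. Its domain has dimension $Lk_L/2=Ln/4$. $\square$

## B Proof of Lemma 1

We may assume that the order $\hat n$ is at most $Ln$. Call a quantity *moderate* if its norm is at most 2 raised to a fixed polynomial in $n$, $\log V_0$ and the size of $M$. The polynomial must not depend on $\theta$ or on the model. In particular, $1/\lambda$ and $1/\zeta$ are moderate.

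**The noise.** Arrange the windows of the quiet tail as the columns of a $j\times16j$ matrix, where $j=l(Ln+1)$. A standard Gaussian matrix of this size has smallest singular value at least $2\sqrt j$, except with probability $e^{-j/2}$ (Davidson & Szarek, 2001). After rounding, this singular value is still at least 1.

By Markov's inequality, the total noise energy is at most $400sNl$, except with probability $1/(400s)$. These two events and the event of Theorem 4 hold together with probability at least $1-1/(100s)$. We assume all three.

**From the determinant to the residuals.** Let $\chi$ be the characteristic polynomial of $A-KC$, scaled to $\|\chi\|_1=1$. Then $W_y=\chi R_y$ and $W_u=\chi R_u$ are polynomial matrices of degree at most $\hat n$. By the Cayley-Hamilton theorem,

$$\chi(z)e=W_y(z)y+W_u(z)u \tag{13}$$

on every window of length $\hat n+1$ in the record.

Let $h$ be rational, without poles in $|z|>1$, and with $h(\infty)=1$. By Jensen's formula, the geometric mean of $|h|$ on the unit circle is at least 1. If $\chi h$ is a polynomial, it follows that

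$$\mathfrak m(\chi h)\ge\mathfrak m(\chi)\ge2^{-\hat n}. \tag{14}$$

Let $\alpha$ be a unit row vector. Applying (13) on the quiet tail gives

$$\|\alpha W_y\|_2\le\|\chi(z)\alpha e\|\le\|\alpha e\| .$$

Formula (14) with $h=\alpha R_y\alpha^T$ gives $\|\alpha W_y\|_2\ge2^{-\hat n}$. All eigenvalues of $\sum e_te_t^T$ are therefore at least $4^{-\hat n}$. Their product is at most $V_0$, so $J\le l\,4^{\hat nl}V_0$. Hence $e$ and the coefficients of $W_y$ are moderate.

**The bursts.** By (13), the signal

$$W_y(z)\bar y+W_u(z)u=\chi(z)e-W_y(z)(y-\bar y)$$

is moderate. The bursts are isolated, so its samples include all coefficients of $W_yp_y+W_up_u$ for every burst. These polynomials are thus moderate on $|z|\le1$.

**The evaluation points.** Let $C^d$ and $K_d$ be the rows of $C$ and the columns of $K$ that belong to group $d$. The function $\chi\det R_y^{dd}$ is a multiple of the characteristic polynomial of $A-KC+K_dC^d$. It is therefore a polynomial of degree $\hat n$, and (14) applies to it.

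For $v$ of height $d$, choose $z_v\in I_v$ at distance at least $\rho_d/(4\hat n+2)$ from the zeros of this polynomial and of $\chi$. This is possible because the excluded points cover less than the length of $I_v$. By (3), the reciprocals of both polynomials are moderate at $z_v$. Since $|\chi(z_v)|\le1$, Cramer's rule shows that $R_y^{dd}(z_v)^{-1}$ is moderate.

**The hypotheses of Theorem 4.** Write $-R_u(z_v)=(\Xi_\tau\ \Psi_\tau)_\tau$. For every burst, $R_yp_y+R_up_u$ is moderate at $z_v$. With moderate constants in the $O$-terms, and using (4), types 4, 1, 2 and 3 give in turn

$$\Xi_\tau=O(1),\qquad \Psi_\tau-\Xi_\tau\Theta\Gamma_\tau(z_v)=O(\theta^{L+1}),$$

$$\sum_\tau M_{e\tau}\Xi_\tau=O(\theta),\qquad \Xi_{\tau_0}-R_y(z_v)=O(\theta).$$

Once $1/\theta$ exceeds a suitable moderate number, the last relation makes $(\Xi_{\tau_0}^{dd})^{-1}$ moderate. Then $\|\alpha\|=O(\|f\|)$ for $f=(\alpha\Xi_\tau^{dd})_\tau$. The third relation gives $\sum_\tau M_{e\tau}f_\tau=O(\theta\|f\|)$, so $f$ is spread by (7) when $\theta$ is small enough.

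Both hypotheses thus hold with a moderate $\kappa$ that does not depend on $\theta$. We finally require $\theta\le\zeta/\kappa^2$. All conditions on $\theta$ can be met with $\log(1/\theta)$ polynomial, and (6) follows. $\square$

## C Proof of Theorem 3

In this appendix, *moderate* means at most 2 raised to a polynomial in $N$ and $l$.

**The candidates have small equation errors.** Take any output error model of order $n$ with error $J$. Then $Y_{0|n_b}$ is the sum of a matrix of rank at most $n$, a left multiple of $U_{0|n_b}$, and the Hankel matrix of the residuals. Hence

$$\sigma_{n+1}(Z_b)^2\le(n_b+1)J_n .$$

Let $i$ be a row outside $S=S_b$, and let $c_j$ be the coefficients of its projection on $S$. Exchanging $j$ for $i$ multiplies the volume by at least $|c_j|$, so $|c_j|\le2$.

If $|S|<n$, the residual $rZ_b$ is zero. Otherwise consider the $n+1$ rows $S\cup\{i\}$. Their smallest singular value is at most $\sigma_{n+1}(Z_b)$. The squared product of the other singular values is at most the sum of the squared volumes of all $n$-element subsets. Thus

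$$\operatorname{vol}(S)^2\|rZ_b\|^2=\operatorname{vol}(S\cup\{i\})^2\le\sigma_{n+1}(Z_b)^2(4n+1)\operatorname{vol}(S)^2 .$$

Every candidate therefore has coefficients of $r$ bounded by 2, and

$$\|r(z)y-h(z)u\|^2\le(4n+1)(n+1)J_n. \tag{15}$$

**One evaluation point suits all horizons.** Let $\mathcal K_b$ be the span of the candidates $r$ for $b$. It has codimension at most $n$.

Choose $\omega>0$, with $1/\omega$ moderate, such that every square Vandermonde matrix on at most $n+1$ points of $\{0,\dots,\hat n\}$ has smallest singular value above $\omega\sqrt{n+1}$. Call $z_0$ *bad for $b$* if there is a $b$-dimensional subspace $\mathcal W\subset\mathbb R^l$ with

$$|r(z_0)x|\le\omega\|r\|\,\|x\|\qquad\text{for all }r\in\mathcal K_b,\ x\in\mathcal W .$$

Suppose that $n_b+1$ points $z_j$ are bad, with subspaces $\mathcal W_j$. The vectors

$$r=\sum_j(1,z_j,\dots,z_j^{n_b})\otimes x_j^T,\qquad x_j\in\mathcal W_j,$$

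form a space of dimension $b(n_b+1)>n$. Some nonzero $r$ of this form lies in $\mathcal K_b$. It satisfies

$$\|r\|^2=\sum_jr(z_j)x_j\le\omega\sqrt{n+1}\,\|r\|\,\|(x_j)_j\| ,$$

which contradicts the choice of $\omega$.

At most $n_b$ points are therefore bad for $b$. Among the $\hat n+1$ points, one is bad for no $b$. At that point, take $\mathcal W$ orthogonal to the $l-b$ rows already chosen in step 4. A unit vector of $\mathcal K_b$ is a combination of candidates with coefficients at most 1 in modulus. So some candidate is at distance at least $\omega/(l(n+1))$ from the span of the earlier rows.

It follows that $1/\det\Delta(z_0)$ is moderate. Since

$$|\det\Delta(z_0)|\le(1+\hat n)^{\hat n}\,\mathfrak m(\det\Delta),$$

the number $1/\mathfrak m(\det\Delta)$ is moderate too.

In step 5, at most $l$ values of $\epsilon$ make the leading matrix singular. A sufficiently small $\epsilon$ of polynomial bit length preserves the bounds on $\Delta$. It adds at most $\epsilon\|y\|$ to the norm of the equation error.

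**From equation error to output error.** Let $\varrho=\Delta(z)y-H(z)u$, where each row is set to zero when its window leaves the record.

On a window of length $N'$, a factor $z-\nu$ has a right inverse of norm at most $N'/\max(1,|\nu|)$. To see this, solve forward if $|\nu|\le1$ and backward otherwise. Applying this to all factors gives a finitely supported sequence $\psi$ with $\det\Delta(z)\,\psi=\varrho$ on $0\le t<N$ and

$$\|\psi\|\le(N+\hat n)^{\hat n}\,\|\varrho\|/\mathfrak m(\det\Delta).$$

We may take $\psi$ real. Put $\hat y=y-\operatorname{adj}\Delta(z)\,\psi$. It satisfies every equation of $\Delta(z)\hat y=H(z)u$ whose window lies in the record.

The leading matrix is nonsingular, so $\hat y$ is the output of the observer realization for some initial state. That realization has $\sum_bn_b=\hat n$ states. The coefficients of $\operatorname{adj}\Delta$ are moderate. By (15), $\|y-\hat y\|^2$ is at most a moderate multiple of $J_n+\epsilon^2\|y\|^2$.

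We choose $\epsilon$ so that the second contribution is at most 1. The least squares choice of $x_0$ can only decrease the error.

**Running time.** All steps use rational linear algebra on matrices of polynomial size. The nonzero squared volumes in step 2 are rationals of polynomial bit length. Each exchange more than doubles the volume, so the number of exchanges is polynomial. $\square$
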